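\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\Id}{Id}

\begin{document}
\title[Sharp amplification exponents for a planar neural field]
{Sharp amplification exponents for a planar neural field below the Turing threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

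\begin{abstract}
Tamekue, Prandi and Chitour model the visual MacKay effect by the map that sends a sensory input to the stationary state of the planar Amari equation. Their $L^p$ estimates require a contraction condition, except for $p=2$ and balanced kernels, where they reach the Turing threshold $\mu_c$ of the coupling $\mu$. We determine how far these estimates extend. The kernel is a difference of Gaussians with nonzero critical wavenumber, and the response function is smooth, non-decreasing and steepest at the origin. Let $\delta=1-\mu/\mu_c>0$ and $\theta=|1/2-1/p|$. For every nonlinear response function of this kind and every $1\le p\le\infty$, the Lipschitz constant of the map on $L^p$ has exact order $\delta^{-1-\gamma}$, where $\gamma=\max\{\theta/4,\theta-1/4\}$. For $6/5<p<6$, $p\ne2$, this exceeds the constant of the linear model by a power of $1/\delta$, so saturation increases the worst-case amplification. The example behind this gap is an orthogonal response: a row of small spots converts an infinitesimal funnel pattern into a band of tunnel pattern, amplified by a factor of order $\delta^{-9/8}$. For $p\ge2$, we also obtain the optimal transient factor $t^\gamma$ in the convergence to the stationary state and, if the response is linear near the origin, the same order $\delta^{-1-\gamma}$ for the largest ratio of output to input.

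\smallskip\noindent\textbf{MSC codes.} 92C20, 93C20, 45G10, 42B15, 35B36.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A recurrent network close to an instability responds strongly to certain stimuli. In models of the primary visual cortex (V1), the relevant instability is of Turing type. Ermentrout and Cowan \cite{EC} showed that, past a critical strength of the lateral connections, neural fields form spontaneous stripes, which are perceived as funnels, tunnels or spirals. This paper asks how much a stimulus can be amplified before that strength is reached, and whether the saturation of the neurons lowers or raises the amplification.

\subsection{The input-output model of the MacKay effect}

MacKay \cite{MacKay} observed that a fan of rays (a funnel pattern) induces illusory rings (a tunnel pattern). In cortical coordinates, these patterns are horizontal and vertical stripes. Tamekue, Prandi and Chitour \cite{TPC} describe the effect through the Amari equation \cite{Amari}
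\begin{equation}\label{NF}\tag{NF}
\partial_ta=-a+\mu\,\omega*f(a)+I,\qquad a(\cdot,0)=a_0,
\end{equation}
on $\R^2$. Here $I$ is a time-independent input, $\omega$ is a difference of Gaussians, and the response function $f$ has slope between $0$ and $1$. The perceived image is the solution $a=\Psi(I)$ of
\begin{equation}\label{SS}\tag{SS}
a=\mu\,\omega*f(a)+I.
\end{equation}
We measure amplification by the \emph{gain} and the \emph{incremental gain} of $\Psi$ on $L^p(\R^2)$,
\[
\Gamma_p=\sup_{I\ne0}\frac{\|\Psi(I)\|_p}{\|I\|_p},\qquad
\Lambda_p=\sup_{I\ne J}\frac{\|\Psi(I)-\Psi(J)\|_p}{\|I-J\|_p}.
\]
It is proved in \cite[Theorem~3.3 and Proposition~3.5]{TPC} that, if $\mu<\mu_0:=\|\omega\|_1^{-1}$, then $\Psi$ is well defined on every $L^p$ and
\begin{equation}\label{old}
\Gamma_p\le\Lambda_p\le\frac1{1-\mu/\mu_0},\qquad
\|a(t)-\Psi(I)\|_p\le e^{-(1-\mu/\mu_0)t}\|a_0-\Psi(I)\|_p .
\end{equation}
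The Turing threshold is the larger number $\mu_c=(\max\widehat\omega)^{-1}$. For the kernel used in the simulations of \cite{TPC}, one has $\mu_0=2$ and $\mu_c=4$.

When $p=2$ and $\widehat\omega(0)=0$, the argument of \cite{TPC} gives \eqref{old} with $\mu_c$ in place of $\mu_0$. Spectral conditions of this type are classical in Hilbert norms \cite{FT,FGS}, but MacKay's stimuli are not square integrable. Later work on the model keeps the contraction condition \cite{TPC2,BP}, or relaxes it for the stationary state only when $p=2$ \cite{TC}.

Two guesses are natural. The first is that \eqref{old} holds in every $L^p$ with $\mu_c$ in place of $\mu_0$, up to constant factors. The second is that the linear response $f(s)=s$ is the worst case, since a sigmoid has smaller slopes. Indeed, in the regime studied in \cite{TPC}, saturation is interpreted as a damping of oscillations. We show that both guesses fail.

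\subsection{Strategy of study and presentation of the results}

\subsubsection{Strategy of study}
Set
\[
\delta=1-\mu/\mu_c\in(0,1),\qquad R=\delta^{-1/2}.
\]
The frequencies amplified by a factor of order $1/\delta$ fill an annulus of width $1/R$, and the influence of an input reaches a distance of order $R$. For the upper bounds, we prove energy estimates with exponential weights, following the idea of Combes and Thomas \cite{CT}. We convert them into $L^p$ estimates with the Stein--Tomas restriction theorem. This conversion goes back to Fefferman and Stein \cite{Fef}; see \cite{COSY} for a general version. Here the restriction theorem is applied to the energy of the translation-invariant operator, which makes the bounds uniform over all slope profiles $f'(a(x))$.

To show that these bounds are attained for $2<p<6$, we must take a wave spread over a disc of radius $R$ and send a fixed fraction of its energy into one rectangle of size $R\times\sqrt R$, the rectangle of Knapp's example. The linear model cannot do this, by the theorem of Carleson and Sj\"olin \cite{CS}. In the nonlinear model, places where $f'(a)<1$ scatter waves, and we arrange them in a row that acts as a diffraction grating. Two ideas come from optics: a diffracted order that runs along a grating is singular \cite{Ray}, and a slight pairing of the scatterers tunes the coupling to such an order \cite{OSY}. Potentials adapted to Knapp's example were used for a different purpose in \cite{BC}.

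\subsubsection{Presentation of results}
We work under the assumptions of Section~\ref{s:ass}. They are those of \cite{TPC}, with a nonzero critical wavenumber. For $1\le p\le\infty$, let
\begin{equation}\label{gamma}
\theta=\Big|\frac12-\frac1p\Big|,\qquad
\gamma(p)=\max\Big\{\frac\theta4,\ \theta-\frac14\Big\},\qquad
\gamma_\lin(p)=\max\Big\{0,\ \theta-\frac14\Big\}.
\end{equation}
Our main result (Theorems~\ref{t:upper} and~\ref{t:lower}) is that $\Psi$ is well defined on every $L^p$ for $\mu<\mu_c$ and that, for \emph{every} nonlinear response function,
\begin{equation}\label{main}
c\,\delta^{-1-\gamma(p)}\le\Lambda_p\le C\,\delta^{-1-\gamma(p)},
\end{equation}
with constants independent of $\mu$. For $p\ge2$, the number $2\gamma(p)$ is Sogge's exponent for spectral clusters on surfaces \cite{Sogge}. For the linear response, classical harmonic analysis gives the exponent $1+\gamma_\lin(p)$, up to an arbitrarily small loss (Proposition~\ref{p:lin}). The two exponents differ exactly when $6/5<p<6$ and $p\ne2$:
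\[
\begin{array}{c|cccccc}
p&2&3&4&5&6&\infty\\\hline
\text{linear }f&1&1&1&21/20&13/12&5/4\\
\text{nonlinear }f&1&25/24&17/16&43/40&13/12&5/4
\end{array}
\]

The example responsible for the gap resembles the MacKay effect. In the linear model, a funnel pattern of critical frequency is simply multiplied by $1/\delta$ \cite[Theorem~5.1]{TPC}. Theorem~\ref{t:orth} shows that, in the presence of a suitable row of spots, the first-order response to the same pattern is dominated by a \emph{tunnel} pattern of amplitude $\delta^{-9/8}$, in a band of width $\delta^{-1/4}$. Orthogonal responses near $\mu_c$ were previously derived from amplitude equations by Nicks \emph{et al.} \cite{Nicks}, for a state-dependent input that fills the plane.

For $p\ge2$ we also treat the other two estimates in \eqref{old}. If $f$ is nonlinear but equals the identity near $0$, as in \cite[Hypothesis~5.14]{TPC}, then $\Gamma_p$ also has the order \eqref{main} (Theorem~\ref{t:gain}). This needs a second example, in which the wave creates its own grating. For every response function, solutions of \eqref{NF} converge at the rate $C(1+t)^{\gamma(p)}e^{-\delta t/4}$ (Theorem~\ref{t:time}). If $f$ is nonlinear, no smaller power of $t$ works uniformly in $\mu$ (Corollary~\ref{c:time}).

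\subsection{Structure of the paper}
Section~\ref{s:ass} contains the assumptions and describes the linear response kernel. The upper bounds are proved in Section~\ref{s:upper} and the lower bounds in Section~\ref{s:lower}. Section~\ref{s:disc} discusses the scope of the results. Three technical estimates are proved in the Appendix.

\subsection{General notations}
We write $L^p=L^p(\R^2)$, with conjugate exponent $q$, pairing $\langle u,v\rangle=\int uv$ and operator norm $\|\cdot\|_{p\to p}$. The disc of centre $z$ and radius $r$ is $B(z,r)$. Our Fourier transform is $\widehat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$, and radial functions of $\xi$ are also written as functions of $r=|\xi|$. The positive constants $c,C$ may depend on $\omega$ and $p$, and in Section~\ref{s:lower} on $f$. They never depend on $\mu$. We write $X\asymp Y$ for $cY\le X\le CY$.

\section{Assumptions on parameters and the linear response kernel}\label{s:ass}

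\subsection{Assumptions on parameters}
A \emph{response function} is a function $f\in C^2(\R)$ with $f''$ bounded and
\[
f(0)=0,\qquad 0\le f'\le f'(0)=1.
\]
It is \emph{nonlinear} if it is not the identity. The kernel is
\[
\omega(x)=\frac{e^{-|x|^2/2\sigma_1^2}}{2\pi\sigma_1^2}-\kappa\,\frac{e^{-|x|^2/2\sigma_2^2}}{2\pi\sigma_2^2},
\qquad 0<\sigma_1<\sigma_2,\qquad \kappa\sigma_2^2>\sigma_1^2 .
\]
The last condition holds for all balanced kernels ($\kappa=1$). Under it, the derivative of $\widehat\omega(r)=e^{-\sigma_1^2r^2/2}-\kappa e^{-\sigma_2^2r^2/2}$ has exactly one positive zero, the critical wavenumber. This zero is simple, and $\widehat\omega$ attains its maximum $1/\mu_c>0$ there. A dilation of the plane does not change the gains, so we assume that the critical wavenumber is $1$. The critical funnel and tunnel patterns are then
\[
P_F(x)=\cos x_2,\qquad P_T(x)=\cos x_1 .
\]

Throughout the paper, $0<\mu<\mu_c$. Put $Wu=\mu\,\omega*u$ and $L=\Id-W$. The function $m_0=1-\mu_c\widehat\omega$ satisfies $m_0(r)=b(r-1)^2+O(|r-1|^3)$ for some $b>0$, and the symbol of $L$ is
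\begin{equation}\label{symbol}
m(r)=\delta+(1-\delta)m_0(r)\asymp\delta+\min\{1,(r-1)^2\}.
\end{equation}
In particular, $\langle Lv,v\rangle\ge\delta\|v\|_2^2$.

\subsection{The linear response kernel}
Define the Schwartz function $K$ by $\widehat K=\mu\widehat\omega/m$. On every $L^p$, one has $L^{-1}u=u+K*u$ and $L^{-1}Wu=K*u$. Let $J_0$ be the Bessel function of order zero.

\begin{lemma}\label{l:K}
For small $\delta$, one has
\begin{equation}\label{Kbound}
\int_0^\infty|\widehat K(r)|(1+r)\,dr\le CR,\qquad |K(x)|\le\frac{CR}{(1+|x|)^{1/2}},\qquad \|K\|_2^2\ge cR^3 .
\end{equation}
As $\delta\to0$, locally uniformly in $s\in\R$ and uniformly in $x\in\R^2$,
\begin{equation}\label{Klimit}
\frac1R\int_0^\infty\widehat K(r)\cos(rs)\,dr\longrightarrow\frac{\pi\cos s}{\sqrt b},\qquad
\frac{K(x)}R\longrightarrow\frac{J_0(|x|)}{2\sqrt b}.
\end{equation}
\end{lemma}

\begin{proof}
For $|r-1|\ge1/2$, one has $|\widehat K|\le C|\widehat\omega|$. For $|t|\le R/2$, the function $R^{-2}\widehat K(1+t/R)$ is bounded in absolute value by $C/(1+t^2)$ and tends to $1/(1+bt^2)$. The claims follow from dominated convergence, Plancherel's identity, the formula
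\[
K(x)=\frac1{2\pi}\int_0^\infty\widehat K(r)J_0(r|x|)\,r\,dr
\]
and the bound $|J_0(s)|\le\min\{1,s^{-1/2}\}$. The second limit is uniform on the whole plane because of the decay in \eqref{Kbound}.
\end{proof}

\section{Stationary state and convergence below the Turing threshold}\label{s:upper}

Given a length $\rho\ge1$ and a point $z\in\R^2$, let
\[
\phi_z(x)=\exp\Big(-\sqrt{1+|x-z|^2/\rho^2}\Big),\qquad Q(v)=\langle Lv,v\rangle+\rho^{-2}\|v\|_2^2 .
\]
The following lemma is proved in Section~\ref{a:weight}.

\begin{lemma}\label{l:weight}
Let $2\le p\le\infty$, $w\in L^p$ and $v_z=\phi_zw$. There is $C_0\ge1$, depending only on $\omega$, such that
\begin{align}
|\langle\phi_zWw-Wv_z,v_z\rangle|&\le C_0\rho^{-2}\|v_z\|_2^2,\label{w1}\\
\|\phi_zWw-Wv_z\|_2^2&\le C_0\rho^{-2}Q(v_z).\label{w2}
\end{align}
Moreover, if $h\in L^p$ and $B>0$ satisfy $Q(v_z)\le B^2\rho^{-2}\|\phi_zh\|_2^2$ for all $z$, then
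\begin{equation}\label{w3}
\|Ww\|_p\le CB\rho^{2\gamma(p)}\|h\|_p .
\end{equation}
\end{lemma}

To a measurable slope profile $\alpha:\R^2\to[0,1]$, we associate the operator $A_\alpha u=u-W(\alpha u)$.

\begin{proposition}\label{p:res}
For $1\le p\le\infty$, the operator $A_\alpha$ is invertible on $L^p$. Its inverse $T_\alpha$ satisfies, uniformly in $\alpha$,
\begin{equation}\label{res}
\|T_\alpha\|_{p\to p}\le C\delta^{-1-\gamma(p)} .
\end{equation}
If $p\ge2$, $h\in L^p$ and $\rho=\sqrt{2C_0}\,R$, then
\begin{equation}\label{loc}
\|\phi_zT_\alpha h\|_2\le CR^2\|\phi_zh\|_2 .
\end{equation}
If $p<2$ and $\alpha\ge\alpha_0>0$, then
\begin{equation}\label{dual}
\|T_\alpha\|_{p\to p}\ge\alpha_0\|T_\alpha\|_{q\to q}.
\end{equation}
\end{proposition}

\begin{proof}
Let $p\ge2$, $u\in L^p$ and $h=A_\alpha u$. Set $w=\alpha u$ and $v=\phi_zw$, with $\rho$ as in the statement. We multiply $u=h+Ww$ by $\phi_z^2w$ and integrate. Since $uw\ge w^2$, inequality \eqref{w1} gives
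\[
\langle Lv,v\rangle\le\langle\phi_zh,v\rangle+\frac\delta2\|v\|_2^2\le\|\phi_zh\|_2\|v\|_2+\frac12\langle Lv,v\rangle .
\]
Hence $\delta\|v\|_2^2\le\langle Lv,v\rangle\le4\delta^{-1}\|\phi_zh\|_2^2$. By \eqref{w2}, one has $\|\phi_zWw\|_2\le C\|v\|_2$, so $\|\phi_zu\|_2\le CR^2\|\phi_zh\|_2$. By \eqref{w3} with $B=C/\delta$,
\[
\|u\|_p\le\|h\|_p+\|Ww\|_p\le C\delta^{-1-\gamma(p)}\|A_\alpha u\|_p .
\]
The same bound holds for $A_{t\alpha}$, $0\le t\le1$, and $A_0=\Id$. The method of continuity shows that $A_\alpha$ is invertible. This proves \eqref{res} for $p\ge2$, as well as \eqref{loc}.

For $p<2$, the adjoint of $A_\alpha$ is $\Id-\alpha W$ on $L^q$, which has the inverse $\Id+\alpha T_\alpha W$. Since $\gamma(p)=\gamma(q)$, invertibility and \eqref{res} follow. If $\alpha\ge\alpha_0$, this inverse also equals $\alpha T_\alpha\alpha^{-1}$, which gives \eqref{dual}.
\end{proof}

\begin{theorem}\label{t:upper}
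Let $f$ be a response function, $1\le p\le\infty$ and $\mu<\mu_c$. For every $I\in L^p$, Equation~\eqref{SS} has a unique solution $\Psi(I)\in L^p$, and
\[
\Gamma_p\le\Lambda_p\le C\delta^{-1-\gamma(p)} .
\]
The same holds for a measurable $f(x,s)$ that vanishes at $s=0$ and is non-decreasing and $1$-Lipschitz in $s$.
\end{theorem}

\begin{proof}
For $0\le t\le1$, let $F_t(a)=a-tWf(\cdot,a)$. Then $F_t(a)-F_t(a')=A_\alpha(a-a')$, where $\alpha$ is $t$ times a difference quotient of $f$. By \eqref{res}, the map $F_t$ is injective, and its inverse is Lipschitz on its range with constant $\Lambda=C\delta^{-1-\gamma(p)}$.

If $F_t$ is onto, the equation $F_{t'}(a)=I$ reads $a=F_t^{-1}\big(I+(t'-t)Wf(\cdot,a)\big)$. The right-hand side is a contraction when $|t'-t|\Lambda\mu\|\omega\|_1<1$. Starting from $F_0=\Id$, we find in finitely many steps that $F_1$ is onto. Thus $\Psi=F_1^{-1}$, and $\Psi(0)=0$.
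\end{proof}

We now turn to the evolution problem, which is globally well posed in $L^p$ because its right-hand side is Lipschitz.

\begin{theorem}\label{t:time}
Let $f$ be a response function, $2\le p\le\infty$ and $\mu<\mu_c$. For $I,a_0\in L^p$, the solution of \eqref{NF} satisfies
\[
\|a(t)-\Psi(I)\|_p\le C(1+t)^{\gamma(p)}e^{-\delta t/4}\|a_0-\Psi(I)\|_p,\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
Write $a_I=\Psi(I)$, $u=a-a_I$ and $w=f(a)-f(a_I)$, so that $\dot u=-u+Ww$ and
\begin{equation}\label{duhamel}
u(t)=e^{-t}u(0)+\int_0^te^{-(t-s)}Ww(s)\,ds .
\end{equation}
Since $0\le f'\le1$, the function $G=\int_0^u(f(a_I+s)-f(a_I))\,ds$ satisfies
\begin{equation}\label{G}
w^2/2\le G\le uw-w^2/2\le u^2/2 .
\end{equation}
Fix $T\ge1$ and $z\in\R^2$. Take $\rho=\sqrt T$, $\phi=\phi_z$ and $v=\phi w$. We use weighted versions of a Lur'e-type functional (cf.\ \cite{FT}), of its dissipation, and of Hopfield's energy \cite{Hop}:
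\[
\cH=\int\phi^2G,\qquad \cD=\int\phi^2(uw-w^2)+\langle Lv,v\rangle,\qquad
\cE=\int\phi^2(uw-G)-\frac12\langle Wv,v\rangle .
\]
By \eqref{G} and \eqref{symbol},
\[
\tfrac12\|v\|_2^2\le\cH\le\cD/\delta,\qquad \tfrac12\langle Lv,v\rangle\le\cE\le\cD .
\]
On $[0,T]$, formula \eqref{duhamel} bounds $|u|$ and $|\dot u|$ by $|u(0)|$ plus a constant, so we may differentiate under the integrals. Inequality \eqref{w1} gives
\begin{equation}\label{dH}
\dot\cH=\int\phi^2w\dot u\le-\cD+2C_0\cH/T .
\end{equation}
Next, $\dot w\dot u\ge\dot w^2$ because $\dot w=f'(a)\dot u$. Hence \eqref{w2} gives
\begin{equation}\label{dE}
\dot\cE=\langle\dot v,\phi u-Wv\rangle\le-\|\dot v\|_2^2+\langle\dot v,\phi Ww-Wv\rangle
\le\frac{C_0}{4T}Q(v)\le\frac{C_0}{2T}\Big(\cE+\frac\cH T\Big).
\end{equation}

Put $Y=e^{-\delta T/2}\|\phi u(0)\|_2^2$. By \eqref{dH} and Gronwall's lemma, $\cH\le CY$ on $[T/2,T]$. Integrating \eqref{dH} then gives $\int_{T/2}^T\cD\,dt\le CY$, so $\cE(t_0)\le CY/T$ for some $t_0\in[T/2,T]$. By \eqref{dE}, also $\cE(T)\le CY/T$. Therefore $Q(v(T))\le CY/T$ for every $z$, and \eqref{w3} yields
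\[
\|Ww(T)\|_p\le C(1+T)^{\gamma(p)}e^{-\delta T/4}\|u(0)\|_p .
\]
For $T\le1$, this bound follows directly from Gronwall's lemma. We conclude by inserting it in \eqref{duhamel}.
\end{proof}

\section{On the sharpness of the estimates}\label{s:lower}

\subsection{A priori analysis}
Let $F(a)=a-Wf(a)$, so that $\Psi=F^{-1}$. For $a,u\in L^p$, one has
\begin{equation}\label{gateaux}
F(a+\varepsilon u)=F(a)+\varepsilon A_{f'(a)}u+o(\varepsilon)\quad\text{in }L^p .
\end{equation}
This follows from dominated convergence if $p<\infty$, and from the bound on $f''$ if $p=\infty$. Letting $\varepsilon\to0$ in the definitions of the gains, we get
\begin{equation}\label{reduce}
\Lambda_p\ge\Lambda_p^*:=\sup_{a\in L^p}\|T_{f'(a)}\|_{p\to p}\ge\|L^{-1}\|_{p\to p},\qquad
\Gamma_p\ge\|L^{-1}\|_{p\to p}.
\end{equation}
The operator $L^{-1}$ has the same norm on $L^p$ and on $L^q$. By interpolation, this norm is at least $\|L^{-1}\|_{2\to2}=1/\delta$. It therefore suffices to prove the lower bounds below for small $\delta$.

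\subsection{Amplification with a linear response function}
If $f$ is the identity, then $\Gamma_p=\Lambda_p=\|L^{-1}\|_{p\to p}$.

\begin{proposition}\label{p:lin}
For $1\le p\le\infty$ and $\varepsilon>0$, one has
\[
c\,\delta^{-1-\gamma_\lin(p)}\le\|L^{-1}\|_{p\to p}\le C_\varepsilon\,\delta^{-1-\gamma_\lin(p)-\varepsilon}.
\]
\end{proposition}

\begin{proof}
For the lower bound, we may take $p\le2$ and $\delta$ small. By \eqref{Kbound}, there is $c_1>0$ such that $\int_{|x|>c_1R}K^2\ge cR^3$, and $|K|\le CR^{1/2}$ in this region. Hence $\|K\|_p^p\ge cR^{3-(2-p)/2}$, that is, $\|K\|_p\ge c\delta^{-3/4-\theta}$. Since $K=L^{-1}(\mu\omega)$ and $\|L^{-1}\|_{p\to p}\ge1/\delta$, the lower bound follows.

The upper bound holds for $p=2$ and $p=\infty$ by \eqref{res} with $\alpha=1$, and for $p=4$ by Lemma~\ref{l:CS}. Interpolation and duality give the other cases.
\end{proof}

\subsection{An orthogonal response with a nonlinear response function}
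Assume that $f$ is nonlinear. Since $f'$ is continuous and $f'(0)=1$, we can fix $s_0$ such that $\beta:=1-f'(s_0)\in(0,1)$. Let $S$ be the square with sides parallel to the axes and
\[
\text{centre }\Big(\frac\pi2+\delta^{1/8},\,0\Big),\qquad\text{side length }\delta^{1/4}.
\]
Let $Z$ be the union of $S$, its image under $x_1\mapsto-x_1$, and their translates by $2\pi\Z\times\{0\}$. These squares are disjoint and lie close to the zeroes of $P_T$ on the line $x_2=0$. The bounded input $I_*=F(s_0\one_Z)$ has stationary state $s_0\one_Z$, with slope profile
\begin{equation}\label{alpha}
\alpha=1-\beta\one_Z .
\end{equation}

\begin{theorem}\label{t:orth}
Let $f$ be a nonlinear response function and $u=T_\alpha P_F$. For fixed $\delta$,
\[
\Psi(I_*+\varepsilon P_F)=s_0\one_Z+\varepsilon u+o(\varepsilon)\quad\text{in }L^\infty\text{ as }\varepsilon\to0 .
\]
Moreover, there is a constant $A>0$ such that, uniformly on $\R^2$ as $\delta\to0$,
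\begin{equation}\label{profile}
\delta^{9/8}u(x)=A\,\Phi\big((\delta/b)^{1/4}x_2\big)P_T(x)+o(1),\qquad \Phi(s)=e^{-|s|}(\cos s+\sin|s|).
\end{equation}
\end{theorem}

\begin{proof}
The first claim follows from \eqref{gateaux} and the Lipschitz continuity of $\Psi$. The function $u=P_F+W(\alpha u)$ is continuous. By uniqueness, it is even and $2\pi$-periodic in $x_1$. Since $Lu=P_F-\beta W(\one_Zu)$ and $LP_F=\delta P_F$,
\begin{equation}\label{scatter}
u(x)=\delta^{-1}\cos x_2-\beta K*(\one_Zu)(x)=\delta^{-1}\cos x_2-\beta\int_S\cK(x,y)u(y)\,dy .
\end{equation}
Here, by the Poisson summation formula,
\[
\cK(x,y)=2\sum_{k\in\Z}K_k(x_2-y_2)\cos(kx_1)\cos(ky_1),\qquad
K_k(s)=\frac1{4\pi^2}\int_\R\widehat K(k,\zeta)e^{i\zeta s}d\zeta .
\]

We first estimate the coefficients $K_k=K_{-k}$. As $|\widehat K|\le C|\widehat\omega|$ for $|\xi|\ge2$, the terms with $|k|\ge2$ have a uniformly bounded sum. Thus
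\begin{equation}\label{modes}
\cK(x,y)=2K_0(x_2-y_2)+4K_1(x_2-y_2)\cos x_1\cos y_1+O(1).
\end{equation}
By Lemma~\ref{l:K},
\begin{equation}\label{K0}
\|K_0\|_\infty\le C\delta^{-1/2},\qquad \delta^{1/2}K_0(s)\longrightarrow\frac{\cos s}{2\pi\sqrt b}\quad\text{locally uniformly}.
\end{equation}
The coefficient $K_1$ is larger, because the line $\xi_1=1$ is tangent to the critical circle. Indeed, $m_0(\sqrt{1+\zeta^2})=b\zeta^4/4+O(\zeta^6)$, while \eqref{symbol} and the decay of $\widehat\omega$ give $|\widehat K(1,\zeta)|\le C/(\delta+\zeta^4)$. Hence $\delta\widehat K(1,\delta^{1/4}t)$ converges to $(1+bt^4/4)^{-1}$ in $L^1(\R,dt)$. The residue theorem gives
\[
\int_\R\frac{e^{its}}{1+bt^4/4}\,dt=\pi b^{-1/4}\Phi(b^{-1/4}s),
\]
and therefore
\begin{equation}\label{K1}
\delta^{3/4}K_1(s)=\frac{\Phi\big((\delta/b)^{1/4}s\big)}{4\pi b^{1/4}}+o(1)\quad\text{uniformly in }s\in\R .
\end{equation}

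We next solve \eqref{scatter} on $S$. One has $|S|=\delta^{1/2}$, and $\cos x_1=-\delta^{1/8}(1+o(1))$ on $S$. By \eqref{modes}--\eqref{K1}, uniformly on $S\times S$,
\[
|S|\,\cK(x,y)\longrightarrow k_*:=\frac{b^{-1/2}+b^{-1/4}}\pi>0 .
\]
Let $U$ be the restriction of $\delta u$ to $S$, and let $\overline U$ be its mean. Equation~\eqref{scatter} gives
\[
U=1-\beta k_*\overline U+o(1+\|U\|_\infty)\quad\text{uniformly on }S .
\]
Taking the mean and substituting back, we obtain $U=(1+\beta k_*)^{-1}+o(1+\|U\|_\infty)$. Hence $U$ stays bounded and converges uniformly to $(1+\beta k_*)^{-1}$.

Finally, we return to \eqref{scatter} at an arbitrary point $x$. By \eqref{modes} and \eqref{K0},
\[
\delta^{9/8}u(x)=-4\beta\delta^{1/8}\cos x_1\int_SK_1(x_2-y_2)\cos(y_1)\,U(y)\,dy+O(\delta^{1/8}).
\]
Since $\Phi$ is uniformly continuous, \eqref{K1} gives \eqref{profile} with $A=\beta/\big(\pi b^{1/4}(1+\beta k_*)\big)$.
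\end{proof}

\begin{remark}
The offset $\delta^{1/8}$ makes the two terms of \eqref{modes} comparable on $S\times S$. The spots then couple to the funnel and to the tunnel with the same order of strength.
\end{remark}

We can now prove the main result.

\begin{theorem}\label{t:lower}
Let $f$ be a nonlinear response function and $1\le p\le\infty$. For all $\mu<\mu_c$,
\[
\Lambda_p\ge\Lambda_p^*\ge c\,\delta^{-1-\gamma(p)} .
\]
\end{theorem}

\begin{proof}
By \eqref{reduce} and Proposition~\ref{p:lin}, it suffices to prove that $\Lambda_p^*\ge c\delta^{-1-\theta/4}$ for $1<p<\infty$. Let $\alpha$ be given by \eqref{alpha}, and put $a_n=s_0\one_{Z\cap B(0,n)}\in L^p$. Then $A_{f'(a_n)}v\to A_\alpha v$ for every $v\in L^p$, so $\Lambda_p^*\ge\|T_\alpha\|_{p\to p}$. By \eqref{dual}, we only need to bound this norm from below for $p\ge2$.

Let $\Sigma=\{|x_1|\le R,\ |x_2|\le(b/\delta)^{1/4}\}$, a rectangle of area $\asymp R^{3/2}$. Since $\Phi>0$ on $[-1,1]$, Theorem~\ref{t:orth} gives, for small $\delta$,
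\[
\|T_\alpha P_F\|_{L^2(\Sigma)}\ge cR^{9/4}R^{3/4}=cR^3 .
\]
Let $h=P_F\one_{B(0,MR)}$, with $M$ to be chosen. The $L^p$ solution of $v=h+W(\alpha v)$ is bounded, so $T_\alpha h$ has the same meaning in $L^p$ and in $L^\infty$. The weight $\phi_0$ of \eqref{loc} is bounded below on $\Sigma$. Hence
\[
\|T_\alpha(P_F-h)\|_{L^2(\Sigma)}\le CR^2\|\phi_0\one_{\{|x|\ge MR\}}\|_2\le Ce^{-cM}R^3 .
\]
We fix $M$, independently of $\delta$, so large that $\|T_\alpha h\|_{L^2(\Sigma)}\ge cR^3$. H\"older's inequality gives
\[
\|T_\alpha h\|_p\ge cR^3|\Sigma|^{-\theta}\ge cR^{3-3\theta/2},\qquad\text{while}\qquad\|h\|_p\le CR^{1-2\theta}.
\]
The ratio is at least $cR^{2+\theta/2}=c\delta^{-1-\theta/4}$.
\end{proof}

\begin{corollary}\label{c:time}
Let $f$ be a nonlinear response function, $1\le p\le\infty$ and $\gamma'\ge0$. Suppose that there are $c',C'>0$ such that
\[
\|a(t)-\Psi(I)\|_p\le C'(1+t)^{\gamma'}e^{-c'\delta t}\|a_0-\Psi(I)\|_p
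\]
for all $\mu<\mu_c$, $I,a_0\in L^p$ and $t\ge0$. Then $\gamma'\ge\gamma(p)$.
\end{corollary}

\begin{proof}
Fix $a_*,h\in L^p$, and take $I=F(a_*)$, $a_0=a_*+\varepsilon h$ and $\alpha=f'(a_*)$. By \eqref{gateaux} and dominated convergence, $a_*+\varepsilon e^{-tA_\alpha}h$ solves \eqref{NF} up to an error $o(\varepsilon)$ in $L^1_{\rm loc}([0,\infty);L^p)$. By Gronwall's lemma, it differs from $a(t)$ by $o(\varepsilon)$. Hence $\|e^{-tA_\alpha}\|_{p\to p}\le C'(1+t)^{\gamma'}e^{-c'\delta t}$. Since $T_\alpha=\int_0^\infty e^{-tA_\alpha}dt$, we obtain $\Lambda_p^*\le C\delta^{-1-\gamma'}$. We conclude by Theorem~\ref{t:lower}.
\end{proof}

\subsection{The gain with a response function that is linear near the origin}
The previous example says nothing about $\Gamma_p$, because the background input $I_*$ would have to be counted in the norm of the stimulus. We now do without a background. The input is a faint wave whose linear response has about $\sqrt R$ sharp peaks. Only these peaks leave the linear range of $f$, and they form the grating.

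\begin{theorem}\label{t:gain}
Let $f$ be a nonlinear response function with $f(s)=s$ near $0$, and let $2\le p\le\infty$. For all $\mu<\mu_c$,
\[
\Gamma_p\ge c\,\delta^{-1-\gamma(p)} .
\]
\end{theorem}

Fix a smooth probability density $\chi_0$ supported in $(-1,1)\times(\pi/4,3\pi/4)$. With $e_\vartheta=(\cos\vartheta,\sin\vartheta)$ and $R\ge4$, define the focusing wave
\begin{equation}\label{psi}
\psi(x)=\iint\chi_0(t,\vartheta)\cos\big((1+t/R)\,x\cdot e_\vartheta\big)\,dt\,d\vartheta .
\end{equation}
It is a Schwartz function whose Fourier transform is supported in $\{|\xi_2|\ge1/2\}$. It satisfies $|\psi|\le1$ and $\psi(x)\ge1-2|x|$. The next lemma is proved in Section~\ref{a:psi}.

\begin{lemma}\label{l:psi}
There is $\tau\in(0,1/20]$ such that the following holds for large $R$.
\begin{enumerate}
\item One has $|\psi(x)|\le C(1+|x|)^{-1/2}$, and $|\psi(x)|\le1-9\tau$ for $|x|\ge1/4$.
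\item Let $2\le p\le6$, $\ell\ge\sqrt R$ and $1\le N\le\sqrt R$. There are points $z_j=(j\ell,y_j)$, $1\le j\le N$, with $|y_j|\le\sqrt R$, such that
\[
\Big\|\sum_{j=1}^NL\psi(\cdot-z_j)\Big\|_p\le CR^{2/p-9/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:gain}]
For $p\ge6$, the result follows from \eqref{reduce} and Proposition~\ref{p:lin}. Let $2\le p\le6$ and let $R$ be large. The function $g(s)=s-f(s)$ is non-decreasing. Replacing $f(s)$ by $f(\sigma s)/\sigma$, with $\sigma\ne0$ of either sign, does not change $\Gamma_p$. We may therefore assume that
\[
g=0\ \text{ on }[-1,1],\qquad g>0\ \text{ on }(1,\infty).
\]

\emph{Step 1: the input.} Take $\ell\in2\pi\Z$ with $\sqrt R\le\ell\le\sqrt R+2\pi$, and $N=\lfloor\varepsilon^2\sqrt R\rfloor$. The constant $\varepsilon\in(0,1)$ is fixed below, independently of $R$. With the points of Lemma~\ref{l:psi}, set
\[
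a_\lin=(1+\tau)\sum_{j=1}^N\psi(\cdot-z_j),\qquad I=La_\lin,\qquad\text{so that}\quad\|I\|_p\le CR^{2/p-9/4}.
\]
Let $B_j=B(z_j,1/4)$ and $\Omega=\bigcup_jB_j$. Theorem~\ref{t:upper} applies to the auxiliary response $s-\one_\Omega(x)g(s_+)$, where $s_+=\max\{s,0\}$. It gives $a\in L^p$ with
\begin{equation}\label{aux}
a=a_\lin-K*\nu,\qquad \nu=\one_\Omega\,g(a_+)\ge0 .
\end{equation}
This function is continuous. Put $n_j=K(0)\int_{B_j}\nu$ and $n=\max_jn_j$. By Lemma~\ref{l:K},
\[
K(0)\asymp R,\qquad |K|\le2K(0),\qquad K\ge K(0)/2\ \text{ on }B(0,1/2).
\]

Given $x$, let $j=j(x)$ minimize $|x_1-j\ell|$. Then $|x-z_k|\ge|k-j|\ell/2$ for all $k$, so
\[
\sum_{k\ne j}(1+|x-z_k|)^{-1/2}\le C\sqrt{N/\ell}\le C\varepsilon .
\]
By the decay of $\psi$ and $K$, we can fix $\varepsilon$ so small that, for all $x$,
\begin{equation}\label{near}
|a_\lin(x)-(1+\tau)\psi(x-z_j)|\le\frac\tau4,\qquad
\Big|K*\nu(x)-\int_{B_j}K(x-y)\nu(y)\,dy\Big|\le\frac n{16}.
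\end{equation}

\emph{Step 2: $a$ is the stationary state.} Suppose that $n=n_j>0$. Then $a>1$ at some point of $B_j$, where \eqref{near} gives
\[
1<1+\frac{5\tau}4-\frac n2+\frac n{16}.
\]
Thus $n\le3\tau$ in all cases, and $|K*\nu|\le(2+1/16)n\le7\tau$ everywhere. Outside $\Omega$, it follows that
\[
|a|\le(1+\tau)(1-9\tau)+\tau/4+7\tau<1 .
\]
On $\Omega$, one has $a\ge1/2-\tau/4-7\tau>0$. Therefore $\nu=g(a)$ on the whole plane, and \eqref{aux} says that $a=\Psi(I)$.

\emph{Step 3: every peak scatters.} On $B(z_j,\tau/16)$, one has $(1+\tau)\psi(\cdot-z_j)\ge1+3\tau/4$. By \eqref{near} and $n\le3\tau$, it follows that $a\ge1+5\tau/16-2n_j$ on this disc. If $n_j\le\tau/8$, then
\[
n_j\ge K(0)\,\pi(\tau/16)^2\,g(1+\tau/16),
\]
which is impossible for large $R$. Hence $n_j>\tau/8$ for all $j$, and
\begin{equation}\label{mass}
\int\nu\ge\frac{N\tau}{8K(0)}\ge cR^{-1/2}.
\end{equation}

\emph{Step 4: the scattered waves add up.} Fix a smooth probability density $\chi_1$ supported in $[-1/8,1/8]^2$. Let $\Pi$ be the probability measure with density $R^{3/2}\chi_1(R(\xi_1-1),\sqrt R\,\xi_2)$. We test $a$ against the localized tunnel pattern
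\[
\Upsilon(x)=\int\cos(x\cdot\xi)\,d\Pi(\xi).
\]
Since $|\Upsilon(x)|\le|\widehat{\chi_1}(x_1/R,x_2/\sqrt R)|$, one has $\|\Upsilon\|_q\le CR^{3/(2q)}$.

On the support of $\Pi$, one has $||\xi|-1|\le1/R$, so $\widehat K(\xi)\ge cR^2$. If $x\in\Omega$, then $|x_1|\le2R$, $|x_2|\le2\sqrt R$, and $x_1$ is within $1/4$ of $2\pi\Z$. Hence $x\cdot\xi$ is within $3/4$ of $2\pi\Z$, and
\[
K*\Upsilon(x)=\int\widehat K(\xi)\cos(x\cdot\xi)\,d\Pi(\xi)\ge cR^2,\qquad x\in\Omega .
\]
The Fourier transforms of $a_\lin$ and $\Upsilon$ have disjoint supports. By \eqref{aux} and \eqref{mass},
\[
-\langle a,\Upsilon\rangle=\langle\nu,K*\Upsilon\rangle\ge cR^{3/2}.
\]
Thus $\|a\|_p\ge cR^{3/(2p)}$, and $\Gamma_p\ge\|a\|_p/\|I\|_p\ge cR^{9/4-1/(2p)}=c\delta^{-1-\theta/4}$.
\end{proof}

\section{Discussion}\label{s:disc}

For the kernels considered here, the input-output map of \cite{TPC} exists in every $L^p$ up to the Turing threshold. When the response is nonlinear, however, the bound $C/\delta$ on its Lipschitz constant survives only for $p=2$. Saturation cannot raise the order of the $L^2$ gain, but it can move energy between orientations and concentrate it in a narrow band. Both examples do this by producing a tunnel pattern from a wave that contains no such component.

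These are worst-case statements on the whole plane as $\mu\to\mu_c$. The extremal inputs depend on $\delta$, and the gap between the nonlinear and linear exponents is at most $1/16$. The results do not conflict with the conclusion of \cite{TPC} that the linear model reproduces the MacKay effect for $\mu<\mu_0$. We make no claim that the additional amplification can be perceived.

Some cases remain open. For every response function, \eqref{reduce} and Proposition~\ref{p:lin} give $\Gamma_p\asymp\delta^{-1-\gamma(p)}$ when $p\le6/5$, $p=2$ or $p\ge6$. We have not determined $\Gamma_p$ for $6/5<p<2$, nor for $2<p<6$ when $f$ is not linear near $0$, as for $f=\tanh$. We also do not know whether Theorem~\ref{t:time} holds for $p<2$.

\appendix
\section{Complementary results}

\subsection{Proof of the weighted estimates}\label{a:weight}
We use the Stein--Tomas theorem for the circle \cite{Tomas}, \cite[Chapter~IX]{Stein}: for $6\le p\le\infty$ and $k\in L^2(\mathbb S^1)$,
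\begin{equation}\label{ST}
\Big\|\int_{\mathbb S^1}k(e)\exp(ix\cdot e)\,de\Big\|_{L^p(\R^2,dx)}\le C\|k\|_{L^2(\mathbb S^1)} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:weight}]
We drop the index $z$. The function $\varphi=\log\phi$ satisfies $|\nabla\varphi|\le\rho^{-1}$ and $|\nabla^2\varphi|\le C\rho^{-2}$, and
\begin{equation}\label{comm}
(\phi Ww-Wv)(x)=\mu\int\omega(x-y)\big(e^{\varphi(x)-\varphi(y)}-1\big)v(y)\,dy .
\end{equation}
When we pair \eqref{comm} with $v$, the symmetry of $\omega$ allows us to replace the bracket by $\cosh(\varphi(x)-\varphi(y))-1$. This is at most $\rho^{-2}|x-y|^2e^{|x-y|}$, and Young's inequality gives \eqref{w1}.

The bracket in \eqref{comm} also equals $\nabla\varphi(x)\cdot(x-y)+O(\rho^{-2}|x-y|^2e^{|x-y|})$. By Plancherel's identity and Young's inequality,
\[
\|\phi Ww-Wv\|_2\le C\rho^{-1}\|(\nabla\widehat\omega)\widehat v\|_2+C\rho^{-2}\|v\|_2 .
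\]
The gradient $\nabla\widehat\omega$ is bounded, Lipschitz and zero on the unit circle. So $|\nabla\widehat\omega|^2\le Cm$ by \eqref{symbol}, and \eqref{w2} follows.

We next show that
\begin{equation}\label{embed}
\|Wv\|_p\le C\rho^{s}Q(v)^{1/2},\qquad s=\max\Big\{1-\frac{3\theta}2,\ \frac12\Big\}=1+2\gamma(p)-2\theta .
\end{equation}
This is clear for $p=2$. For $p\ge6$, we write $Wv$ in polar Fourier coordinates and apply \eqref{ST} on each circle. With the Cauchy--Schwarz inequality, this gives
\begin{align*}
\|Wv\|_p&\le C\int_0^\infty|\widehat\omega(r)|\,r^{1-2/p}\|\widehat v(r\,\cdot)\|_{L^2(\mathbb S^1)}\,dr\\
&\le C\Big(\int_0^\infty\frac{\widehat\omega(r)^2r^{1-4/p}}{m(r)+\rho^{-2}}\,dr\Big)^{1/2}Q(v)^{1/2}.
\end{align*}
The last integral is at most $C\rho$ by \eqref{symbol}. H\"older's inequality gives \eqref{embed} for $2<p<6$.

Finally, the bracket in \eqref{comm} is bounded by $\rho^{-1}|x-y|e^{|x-y|}$. So the $L^p$ norm of \eqref{comm} is at most $C\rho^{-1}\|v\|_2\le CQ(v)^{1/2}$. Under the hypothesis of \eqref{w3}, we deduce from \eqref{embed} and H\"older's inequality that
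\[
\|\phi_zWw\|_p\le CB\rho^{s-1}\|\phi_zh\|_2\le CB\rho^{s-1+2\theta}\|\phi_z^{1/2}h\|_p .
\]
We take the $L^p$ norm in $z$. Since $\|\phi_0^{1/2}\|_p\le C\|\phi_0\|_p$ and $s-1+2\theta=2\gamma(p)$, we obtain \eqref{w3}.
\end{proof}

\subsection{Complement for the linear response function}
The Carleson--Sj\"olin theorem \cite{CS} states, in particular, that $(1-|\xi|^2)_+^\lambda$ is a Fourier multiplier on $L^4(\R^2)$ for every $\lambda>0$. The following consequence is a standard subordination argument.

\begin{lemma}\label{l:CS}
For $0<\lambda<1$, one has $\|L^{-1}\|_{4\to4}\le C_\lambda R^{2+\lambda}$.
\end{lemma}

\begin{proof}
With a fixed smooth cutoff, write $\widehat K(\xi)$ as the sum of a function bounded in the Schwartz space, uniformly in $\delta$, and a function $M(|\xi|^2)$ with $M$ supported in $[1/2,2]$. By \eqref{symbol}, one has $|M^{(k)}(s)|\le C(R^{-1}+|s-1|)^{-2-k}$ for $k\le2$. Hence $\|M'\|_1\le CR^2$ and $\|M''\|_1\le CR^3$. Taylor's formula and Euler's beta integral give, for $s\ge0$,
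\[
M(s)=c_\lambda\int_0^2(t-s)_+^\lambda\,\widetilde M(t)\,dt,\qquad \widetilde M(t)=\int_0^\infty y^{-\lambda}M''(t+y)\,dy .
\]
We split the last integral at $y=1/R$ and integrate by parts for $y>1/R$. This gives
\[
\|\widetilde M\|_1\le C_\lambda\big(R^{\lambda-1}\|M''\|_1+R^\lambda\|M'\|_1\big)\le C_\lambda R^{2+\lambda}.
\]
By dilation, the multipliers $(t-|\xi|^2)_+^\lambda$, $0<t\le2$, are uniformly bounded on $L^4$. The lemma follows.
\end{proof}

\subsection{Proof of the estimates on focusing waves}\label{a:psi}

\begin{proof}[Proof of Lemma~\ref{l:psi}]
The function $\psi$ is the real part of
\begin{equation}\label{osc}
\iint\chi(t,\vartheta)\exp\big(i(1+t/R)\,x\cdot e_\vartheta\big)\,dt\,d\vartheta
\end{equation}
with $\chi=\chi_0$. The function $\psi_1=R^2L\psi$ has the same form with $\chi=R^2m(1+t/R)\chi_0$. Dividing this amplitude by $i(1+t/R)\sin\vartheta$, we obtain $\psi_2$ with $\partial_{x_2}\psi_2=\psi_1$. Since $m_0$ has a double zero at $1$, the three amplitudes are bounded in every $C^k$, uniformly in $R$. We claim that
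\begin{equation}\label{V}
\psi^2+\psi_1^2+\psi_2^2\le CV,\qquad V(x)=(1+|x|)^{-1}(1+|x|/R)^{-4}.
\end{equation}
Let $|x|\ge1$, and split \eqref{osc} with a smooth partition of unity in $\vartheta$. Where $|x\cdot e_\vartheta|\le3|x|/4$, integration by parts in $\vartheta$ gives $O(|x|^{-3})$. Where $|x\cdot e_\vartheta|\ge|x|/2$, van der Corput's lemma in $\vartheta$ \cite[Chapter~VIII]{Stein} gives $O(|x|^{-1/2})$. In the latter region, if $|x|\ge R$, we first integrate by parts twice in $t$, which gains the factor $(R/|x|)^2$. This proves \eqref{V}.

As $R\to\infty$, the function $\psi$ converges locally uniformly to $\iint\chi_0\cos(x\cdot e_\vartheta)\,dt\,d\vartheta$. This limit has absolute value less than $1$ for $x\ne0$. Together with \eqref{V}, this proves item~(1).

For item~(2), we first show that, for any choice of the $y_j$,
\begin{equation}\label{sumV}
\Big\|\sum_jV(\cdot-z_j)\Big\|_k\le CR^{2/k-1/2},\qquad1\le k\le3 .
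\end{equation}
One has $V\le C\sum_rr^{-1}(1+r/R)^{-4}\one_{B(0,r)}$, where $r$ runs over $1,2,4,\dots$ A point lies in at most $1+2r/\ell$ of the discs $B(z_j,r)$. So the left-hand side of \eqref{sumV} is at most
\[
C\sum_rr^{-1}(1+r/R)^{-4}(Nr^2)^{1/k}(1+r/\ell)^{1-1/k}.
\]
For $k=1$, this is at most $CNR\le CR^{3/2}$. For $k=3$, it is at most $CN^{1/3}(1+R^{1/3}\ell^{-2/3})\le CR^{1/6}$. H\"older's inequality gives the other values of $k$.

Now take the $y_j$ independent and uniform in $[-\sqrt R,\sqrt R]$, and put $X_j=\psi_1(\cdot-z_j)$. By symmetrization and Khintchine's inequality at each point, followed by \eqref{V} and \eqref{sumV} with $k=p/2$,
\[
\mathbb E\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|_p^p\le C\,\mathbb E\Big\|\sum_jX_j^2\Big\|_{p/2}^{p/2}\le C\big(R^{2/p-1/4}\big)^p .
\]
The means are explicit:
\[
\mathbb EX_j(x)=\frac{\psi_2(x_1-j\ell,x_2+\sqrt R)-\psi_2(x_1-j\ell,x_2-\sqrt R)}{2\sqrt R}.
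\]
Hence $\|\sum_j\mathbb EX_j\|_p\le NR^{-1/2}\|\psi_2\|_p\le C\|V\|_{p/2}^{1/2}\le CR^{2/p-1/4}$, again by \eqref{sumV}. Some realization of the $y_j$ therefore satisfies $\|\sum_jX_j\|_p\le CR^{2/p-1/4}$. Since $L\psi=R^{-2}\psi_1$, this is item~(2).
\end{proof}

\end{document}
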